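# One Switch versus Two: Bandits with Hints Revealed in Advance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhaskara and Munagala showed that a bandit algorithm whose hints have total squared error 1 can still be forced to incur regret $\Omega(T^{1/10})$ against strategies with two switches. We determine how far this bound can be raised, and show that the answer depends on how early the hints arrive. Suppose that the numbers of arms and switches are fixed, the adversary is oblivious, the error bound 1 is known, and the algorithm sees the hints for the next $W$ rounds. Against two or more switches, the minimax regret is $\Theta(T^{1/4})$ for every $W$. Against one switch it is $\Theta(\min\{T^{1/4},(T^2/W)^{1/6}\})$, which falls to $\Theta(T^{1/6})$ when all hints are given at the start.

More generally, for every class of $N$ policies over $K$ arms, every lookahead, and every known error budget in $[1,T]$, we give a combinatorial formula for the minimax regret that is tight up to a factor $O(K\log^3(NKT))$.

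## 1 Introduction

In the adversarial bandit problem [1], a learner pulls one of $K$ arms in each of $T$ rounds and observes the loss of that arm alone. A *hint* is a prediction of the loss vector, supplied before the pull. Accurate hints are very effective against a fixed arm. If their total squared error is $\mathcal E$, regret $\tilde O(\sqrt{\mathcal E})$ is achievable for fixed $K$ [15].

Bhaskara and Munagala [2] showed that this fails against a comparator that may switch arms $L$ times. Their Theorem 13 gives regret $\Omega(T^{1/10})$ with $\mathcal E=1$ and $L=2$, and they ask whether it can be raised to $\Omega(\sqrt T)$ with $L=O(1)$.

Two features of their example motivate this paper. Its hints are constant, so the learner effectively knows all of them from the start. It also uses two switches, whereas their other bandit lower bound uses one. These features are related. The second switch lets the comparator leave an arm once it turns bad again. An adversary can save that switch by changing the later hints, but a learner who sees those hints early may notice the change. This leads us to ask:

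> Against which comparators does it help a bandit algorithm to receive its hints in advance, and by how much?

### 1.1 Our Results

We let the learner see the hints for the next $W$ rounds, so that $W=1$ is the model of [2]. Throughout, the adversary is oblivious and the error budget $\mathcal E\in[1,T]$ is known.

First, we determine the switching regret up to constant factors for fixed $K,L$ and $\mathcal E\le T^{1/3}$, with an efficient algorithm (Theorem 1). For $\mathcal E=1$ the rates are as follows.

| Lookahead | $L=1$ | $L\ge 2$ |
|---|---|---|
| $W\le\sqrt T$ | $T^{1/4}$ | $T^{1/4}$ |
| $\sqrt T\le W\le T$ | $T^{1/3}W^{-1/6}$ | $T^{1/4}$ |

Thus the exponent $1/10$ of [2] can be raised to $1/4$ and no further. The second switch makes no difference when $W\le\sqrt T$, but it raises the regret from $T^{1/6}$ to $T^{1/4}$ when $W=T$. Corollary 4 covers all larger budgets up to logarithmic factors.

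Second, we explain this separation by a result for all finite policy classes (Theorem 3). Up to a factor $O(K\log^3(NKT))$, the minimax regret against $N$ policies is determined by a trade-off between the length of an eluder sequence and a parameter that we call its *width*. The lower bound is an explicit construction. The upper bound uses the minimax theorem and is not efficient.

For two arms, $\mathcal E=1$ and full lookahead, this has two further consequences. Up to logarithms, every policy class has one of the four rates $1$, $T^{1/6}$, $T^{1/4}$ and $T^{1/2}$ (Corollary 5). Moreover, width cannot be replaced by the size, star number and eluder dimension of the class (Corollary 6).

**Other Related Work.** The closest work is that of Wei, Luo and Agarwal [16] on contextual bandits with hints and no lookahead. They obtain the rate $\min\{\sqrt T,\sqrt{\mathcal E}\,T^{1/4}\}$, up to factors in $K$ and logarithms, with a lower bound for a specially constructed class. Treating switching sequences as policies in their upper bound already gives $\tilde O(T^{1/4})$. Our $L\ge2$ rate is therefore best viewed as a baseline, and our main contribution is the effect of lookahead. Both of our upper bounds build on their idea of replacing an arm by the one with the smallest hint.

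Hiding a short profitable interval is a standard lower bound device [2, 16, 17]. Our construction also spends error budget to conceal what happens after the interval.

The eluder dimension [13] and the star number [9] are studied together in [7, 11]. They govern gap-dependent regret in realizable contextual bandits [6], and the former also governs variance-dependent regret [10]. The contrast between one and two switches parallels that between thresholds and intervals in active learning [5, 9]. Corollary 5 is in the spirit of the trichotomy for transductive online learning [8]. Our general upper bound combines the information-theoretic analysis of Thompson sampling [14] with minimax duality [3], in a scale-sensitive form related to [4].

## 2 Preliminaries

### 2.1 Bandits with hints and lookahead

There are $K\ge2$ arms. An *instance*, fixed before play, specifies for each $t\in[T]$ a context $x_t$, a hint $m_t\in[0,1]^K$ and a loss $\ell_t\in[0,1]^K$. Write $\varepsilon_t=\ell_t-m_t$ and $e_t=\|\varepsilon_t\|_\infty$. The learner knows a budget $\mathcal E\in[1,T]$ with $\sum_t e_t^2\le\mathcal E$. Bounding the error of each arm separately, as in [2], changes the budget by at most a factor $K$.

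With *lookahead* $W\in[T]$, the learner sees $(x_u,m_u)$ for all $u\le t+W-1$ before pulling $a_t$. It then observes $\ell_{t,a_t}$. Its regret against a class $\Pi$ of maps from contexts to arms is

$$\mathbb E\Big[\sum_t\ell_{t,a_t}\Big]-\min_{\pi\in\Pi}\sum_t\ell_{t,\pi(x_t)}.$$

Let $\mathcal R(\Pi)$ be the minimax regret. Let $\mathcal R_L$ be the minimax regret against arm sequences with at most $L$ switches.

**Windows and gaps.** Split $[T]$ into $G=\lceil T/W\rceil$ consecutive *windows* of length at most $W$. The learner always sees all contexts and hints of the current window.

The *greedy arm* is $b_t\in\arg\min_a m_{t,a}$, and the *gap* of arm $a$ is $g_{t,a}=m_{t,a}-m_{t,b_t}$. For all arms $a,a'$ and all $S\subseteq[T]$,

$$\ell_{t,b_t}-\ell_{t,a}\le 2e_t-g_{t,a},\qquad \ell_{t,a}-\ell_{t,a'}\le g_{t,a}+2e_t,\qquad \sum_{t\in S}e_t\le\sqrt{\mathcal E|S|}.\tag{1}$$

### 2.2 Eluder sequences and their width

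An *eluder sequence* of length $n$ consists of *steps* $(y_j,c_j,\pi_j)$ for $j\in[n]$, each made of a context, an arm and a policy in $\Pi$. A policy $\pi$ *hits* step $i$ if $\pi(y_i)=c_i$. We require that $\pi_j$ hits step $j$ and no earlier step. The maximum length is our version of the policy eluder dimension [6].

The sequence has *width at most $k$* if it can be cut into at most $G$ consecutive *segments* so that each $\pi_j$ hits at most $k$ steps of its own segment. Let $w(n)$ be the least width of a sequence of length $n$, with $w(n)=\infty$ if there is none. A finite $w(n)$ lies in $[1,n]$. Define

$$\psi(x)=\min\{x,\sqrt{x\mathcal E}\},\qquad \Phi=\max_{1\le n\le\sqrt T}\ \min\left\{\psi(n),\ \sqrt{\frac{\mathcal ET}{n\,w(n)}}\right\}.$$

The function $\psi$ is increasing, and $\psi(Cx)\le C\psi(x)$ for $C\ge1$. Also,

$$\sqrt{\mathcal ET/n}\ge\psi(n)\quad\text{for } n\le\sqrt T.\tag{2}$$

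## 3 Switching Regret with Lookahead

**Theorem 1.** *Fix $K\ge2$ and $L\ge2$. For all $1\le\mathcal E\le T^{1/3}$ and $W\in[T]$,*

$$\mathcal R_1=\Theta\Big(\sqrt{\mathcal E}\,\min\big\{T^{1/4},(T^2/W)^{1/6}\big\}\Big),\qquad \mathcal R_L=\Theta\big(\sqrt{\mathcal E}\,T^{1/4}\big).$$

This section proves the upper bounds. The lower bounds are proved in Section 5.

**Outline.** We use the hints to prune the arms, and explore uniformly among those that remain. The cost of exploration is governed by the total gap of the remaining arms. Within a window, a comparator with one switch uses an arm only on a prefix or a suffix, which allows much more pruning.

### 3.1 Optimistic gradient descent on pruned arms

A *pruning rule* uses the visible hints to select sets $U_t\subseteq[K]$ with $b_t\in U_t$. We use experts $0,1,\dots,K$. Expert $i$ plays $\phi_t(i)=i$ if $i\in U_t$, and $\phi_t(i)=b_t$ otherwise. In particular, expert $0$ is always greedy. Below, $\mathrm{Proj}$ is Euclidean projection onto the simplex of experts, and the update is the optimistic one of [12].

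**Algorithm 1** (parameters $\eta,\gamma$). Let $z_1$ be uniform. In round $t$:

1. Set $\mu_t(i)=m_{t,\phi_t(i)}$ and $u_t=\mathrm{Proj}(z_t-\eta\mu_t)$.
2. With probability $\gamma$, pull a uniform arm of $U_t$. Otherwise pull $\phi_t(i)$ for $i\sim u_t$. Let $q_t$ be the law of $a_t$.
3. Set $\hat\ell_t(i)=\mu_t(i)+\mathbf 1\{\phi_t(i)=a_t\}\,\varepsilon_{t,a_t}/q_t(a_t)$ and $z_{t+1}=\mathrm{Proj}(z_t-\eta\hat\ell_t)$.

**Lemma 2.** *Suppose that $\sum_t\sum_{a\in U_t}g_{t,a}\le12K\sqrt{\mathcal E}D$ for a known $D\ge\sqrt T$. With $\gamma=D^{-2/3}$ and $\eta=\sqrt{\gamma/\mathcal E}$, the regret of Algorithm 1 against any expert sequence with $L'$ switches is $O\big((L'+K^2)\sqrt{\mathcal E}D^{1/3}\big)$.*

*Proof.* For $v$ in the simplex, the two projections and Young's inequality give

$$\begin{aligned}
2\eta\langle\hat\ell_t,z_{t+1}-v\rangle&\le\|z_t-v\|^2-\|z_{t+1}-v\|^2-\|z_{t+1}-z_t\|^2,\\
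2\eta\langle\mu_t,u_t-z_{t+1}\rangle&\le\|z_{t+1}-z_t\|^2-\|z_{t+1}-u_t\|^2,\\
2\eta\langle\hat\ell_t-\mu_t,u_t-z_{t+1}\rangle&\le\eta^2\|\hat\ell_t-\mu_t\|^2+\|z_{t+1}-u_t\|^2.
\end{aligned}$$

Add these inequalities and telescope over each interval on which the expert sequence is constant. Since $q_t\ge\gamma/K$ on $U_t$, the estimate $\hat\ell_t(i)$ is unbiased for $\ell_{t,\phi_t(i)}$, and $\mathbb E\|\hat\ell_t-\mu_t\|^2\le2K^2e_t^2/\gamma$. Bounding the cost of exploration by (1), the regret is at most

$$\frac{L'+1}{\eta}+\frac{\eta K^2\mathcal E}{\gamma}+\gamma\big(12K\sqrt{\mathcal E}D+2\sqrt{\mathcal ET}\big).$$

Substituting the parameters proves the lemma. □

### 3.2 Two pruning rules

*Proof of the upper bounds in Theorem 1.* For any number of switches, use the rule of [16]: set $U_t=\{a:g_{t,a}\le\beta\}$, where $\beta=\sqrt{\mathcal E}\,T^{-1/4}$. Lemma 2 applies with $D=T^{3/4}$. By (1), replacing the comparator's arms by the corresponding experts adds at most $\sum_t(2e_t-\beta)^+\le\mathcal E/\beta$ to its loss. The regret is therefore $O(\sqrt{\mathcal E}\,T^{1/4})$.

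For one switch we use a second rule. Let $\tau=2\sqrt{\mathcal EW}$. By (1), for any subset $S$ of a window,

$$\sum_{t\in S}g_{t,a}\ge\tau\quad\Longrightarrow\quad\sum_{t\in S}\ell_{t,b_t}\le\sum_{t\in S}\ell_{t,a}.\tag{3}$$

If the total gap of arm $a$ in a window is at most $3\tau$, keep $a$ throughout that window. Otherwise, keep it on the longest prefix and the longest suffix that each have total gap at most $\tau$. On the remaining *middle* part, whose total gap exceeds $\tau$, remove $a$ unless it is greedy.

The kept gaps sum to at most $3\tau KG\le12K\sqrt{\mathcal E}\,T/\sqrt W$. So Lemma 2 applies with $D=T/\sqrt W$.

Now fix a comparator with at most one switch. On a window where it plays a single arm $a$, expert $a$ does at least as well, by (3) applied to the middle part if there is one. There is at most one other window. In it, the comparator plays some $a$ on a prefix $S$ and some $a'$ on the remaining suffix.

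If the total gap of $a$ on $S$ is at most $\tau$, then expert $a$ plays $a$ throughout $S$. Otherwise expert $0$ does at least as well on $S$, by (3). The suffix is symmetric. Hence some expert sequence with at most two switches does at least as well as the comparator, and the regret is $O(\sqrt{\mathcal E}(T^2/W)^{1/6})$. The learner uses whichever rule has the better bound. □

## 4 Regret against General Policy Classes

**Theorem 3.** *Let $\Pi$ be any class of $N\ge2$ policies, with $N$ finite, and let $\Lambda=\ln(NKT)$. For all $\mathcal E\in[1,T]$ and $W\in[T]$, with absolute constants,*

$$\Omega\big(\sqrt{\mathcal E}+\Phi\big)\le\mathcal R(\Pi)\le O(K\Lambda^3)\,\big(\sqrt{\mathcal E}+\Phi\big).$$

The following consequences are proved in Appendix A. Tildes hide powers of $\log T$.

**Corollary 4.** *Fix $K\ge2$ and $L\ge2$. For all $\mathcal E\in[1,T]$ and $W\in[T]$, we have $\mathcal R_L=\tilde\Theta(\min\{\sqrt T,\sqrt{\mathcal E}\,T^{1/4}\})$ and*

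$$\mathcal R_1=\tilde\Theta\Big(\min\Big\{\sqrt T,\ \sqrt{\mathcal E}\,T^{1/4},\ \sqrt{\mathcal E}\,(T^2/W)^{1/6},\ (\mathcal ET^2/W)^{1/4}\Big\}\Big).$$

For example, take $W=T$ and $\mathcal E=T^\alpha$. Hints give a polynomial improvement over $\sqrt T$ against one switch for every $\alpha<1$. Against two switches they do so only for $\alpha<1/2$.

For two arms, the *star number* [9] is the largest $s$ for which there are contexts $y_1,\dots,y_s$ and policies $\pi_0,\dots,\pi_s$ such that, for $i,j\in[s]$, we have $\pi_j(y_i)\ne\pi_0(y_i)$ exactly when $i=j$.

**Corollary 5.** *Let $K=2$, $\mathcal E=1$ and $W=T$. For any fixed nonempty class $\Pi$, as $T\to\infty$, the regret $\mathcal R(\Pi)$ is*

1. *$\tilde O(1)$ if $\Pi$ is finite;*
2. *$\tilde\Theta(T^{1/6})$ if $\Pi$ is infinite and has finite star number;*
3. *$\tilde\Theta(T^{1/4})$ if $\Pi$ has infinite star number and finite VC dimension;*
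4. *$\Theta(\sqrt T)$ if $\Pi$ has infinite VC dimension.*

**Corollary 6.** *Let $K=2$, $\mathcal E=1$ and $W=T$. For each $T\ge2$ there are two classes with the same size, star number and eluder dimension whose minimax regrets are $\Omega(T^{2/9})$ and $\tilde O(T^{1/6})$, respectively.*

The upper bound in Theorem 3 rests on the next proposition.

**Proposition 7.** *Let $n\ge2$. Suppose either that $w(n)>k$ for an integer $k\in[n]$, in which case set $R=\sqrt{\mathcal ET/(nk)}$, or that $w(n)=\infty$, in which case set $R=0$. Then*

$$\mathcal R(\Pi)\le O(K\Lambda^3)\big(\sqrt{\mathcal E}+\psi(n)+R\big).$$

**Outline.** We pass to a Bayesian problem and run a variant of Thompson sampling. Its regret is controlled by the number of *surprises*, which are rounds where pulling the best policy's arm would sharply raise that policy's posterior probability. If surprises were frequent, a random sample of them would contain a long eluder sequence of small width.

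### 4.1 The Bayesian algorithm

It suffices to bound the regret under every finitely supported prior on instances. To see this, identify contexts that no policy distinguishes. Round hints down and errors toward zero to multiples of $1/h$, and clip the resulting losses to $[0,1]$. The learner can perform this rounding itself. It preserves the error budget and changes the regret by at most $4T/h$. The rounded game is finite, so the minimax theorem applies, and we let $h\to\infty$.

Fix a prior, and let $\pi^*$ be a best policy for the random instance. Let $\mathcal F_t$ be everything seen before choosing $a_t$, and let $\mathbb E_t$ denote conditioning on it. Write $q_t$ for the conditional law of $a_t$. Define

$$Q_t(\pi)=\Pr(\pi^*=\pi\mid\mathcal F_t),\qquad Q_t^a(\pi)=\Pr(\pi^*=\pi\mid\mathcal F_t,\ell_{t,a}),$$

$$d_t(a,\pi)=\mathbb E_t\Big[\big(\sqrt{Q_t^a(\pi)}-\sqrt{Q_t(\pi)}\big)^2\Big].$$

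**Lemma 8.** *For any algorithm, any round $t$ and any $A\subseteq\Pi$,*

$$\mathbb E_t\sum_{u\ge t}\sum_a\sum_{\pi\in A}q_u(a)\,d_u(a,\pi)\le Q_t(A)\ln\frac N{Q_t(A)}.$$

*Proof.* Let $f(x)=x\ln(1/x)$. We have $y\ln(y/x)-y+x\ge(\sqrt y-\sqrt x)^2$ and $\mathbb E_uQ_u^a(\pi)=Q_u(\pi)$. Hence $d_u(a,\pi)\le f(Q_u(\pi))-\mathbb E_uf(Q_u^a(\pi))$.

After pulling $a$, the posterior is $Q_u^a$. Seeing further hints and contexts can only lower the expectation of the concave function $f$. Therefore

$$\sum_aq_u(a)d_u(a,\pi)\le f(Q_u(\pi))-\mathbb E_uf(Q_{u+1}(\pi)).$$

Telescope, use $f\ge0$, and apply Jensen's inequality to $\sum_{\pi\in A}f(Q_t(\pi))$. □

**Surprises.** Round $t$ is a *surprise* if $Q_t^a(\pi^*)>4Q_t(\pi^*)$ for $a=\pi^*(x_t)$, whether or not $a$ is pulled. Let $\sigma_t(\pi)$ be the probability, given $\mathcal F_t$, that $\pi^*=\pi$ and round $t$ is a surprise. With $a=\pi(x_t)$,

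$$\sigma_t(\pi)=\mathbb E_t\big[Q_t^a(\pi)\,\mathbf 1\{Q_t^a(\pi)>4Q_t(\pi)\}\big]\le\min\{Q_t(\pi),\,4d_t(a,\pi)\}.\tag{4}$$

Let $P_t(a)$ and $J_t(a)$ be the sums of $Q_t(\pi)$ and $\sigma_t(\pi)$, respectively, over policies with $\pi(x_t)=a$.

**Heavy policies.** For a policy $\pi$, a window $I$ and $\Delta\in\{1/2,1/4,\dots\}$, let

$$H(\pi,I,\Delta)=\{t\in I:\ \Delta<g_{t,\pi(x_t)}\le2\Delta\}.$$

If this set has more than $16\mathcal E/\Delta^2$ elements, call $\pi$ *heavy* in each of its rounds. In all other rounds $\pi$ is *light*. By lookahead, the learner knows which policies are heavy in the current round.

**Algorithm 2.** Let $\gamma=1/(2Kn)$. In round $t$:

1. Let $\kappa_t(\cdot\mid\pi)$ be the point mass at $\pi(x_t)$ if $\pi$ is light, and uniform on $\{\pi(x_t),b_t\}$ if $\pi$ is heavy.
2. Set $p_t=\sum_\pi Q_t(\pi)\kappa_t(\cdot\mid\pi)$ and $F_t=\{a:g_{t,a}\le RJ_t(a)\}$.
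3. Draw $a_t$ from $q_t=(1-\gamma|F_t|)\,p_t+\gamma\mathbf 1_{F_t}$.

In the case $R=0$, we instead declare every policy light and set $F_t=\emptyset$, which gives plain Thompson sampling. In both cases $q_t\ge p_t/2\ge P_t/4$. Moreover, (4) and Lemma 8 give

$$\gamma\,\mathbb E\sum_t\sum_{a\in F_t}J_t(a)\le4\ln N.\tag{5}$$

Let $\chi_t$ indicate that round $t$ is a surprise in which $\pi^*$ is light, and let $M=\mathbb E\sum_t\chi_t$.

**Lemma 9.** *The Bayesian regret of Algorithm 2 is at most $3\sqrt{2K\mathcal E\ln N}+(1+4\ln N)R+\psi(M)$.*

*Proof.* Write $\kappa_t^*=\kappa_t(\cdot\mid\pi^*)$. We compare $q_t$ with $p_t$, then $p_t$ with $\kappa_t^*$, and finally $\kappa_t^*$ with $\pi^*$.

For the first comparison, (1) and the definition of $F_t$ give

$$\langle q_t-p_t,\ell_t\rangle\le\gamma\sum_{a\in F_t}(RJ_t(a)+2e_t).$$

This vanishes if $R=0$. Otherwise, by (5) and $k\le n$, its expected sum is at most $4R\ln N+\sqrt{\mathcal ET}/n\le(1+4\ln N)R$.

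For the second comparison, $m_t$ is known and $\mathbb E_tQ_t^a=Q_t$, so

$$\mathbb E_t\langle p_t-\kappa_t^*,\ell_t\rangle=\sum_{a,\pi}\kappa_t(a\mid\pi)\,\mathbb E_t\big[\varepsilon_{t,a}\,(Q_t(\pi)-Q_t^a(\pi))\big].$$

We split this using

$$|x-y|\le3\sqrt x\,|\sqrt x-\sqrt y|+y\,\mathbf 1\{y>4x\}.$$

By Cauchy–Schwarz, the first term contributes at most

$$3\sqrt{\mathbb E_te_t^2}\ \sum_a\sqrt{p_t(a)\sum_\pi d_t(a,\pi)}\ \le\ 3\sqrt{\mathbb E_te_t^2}\ \sqrt{2K\sum_{a,\pi}q_t(a)d_t(a,\pi)}.$$

By Cauchy–Schwarz again and Lemma 8, its expected sum over $t$ is at most $3\sqrt{2K\mathcal E\ln N}$.

By the definition of $Q_t^a$, the second term contributes at most

$$\mathbb E_t\sum_a\kappa_t^*(a)\,|\varepsilon_{t,a}|\,\mathbf 1\{Q_t^a(\pi^*)>4Q_t(\pi^*)\}\le\mathbb E_t\big[e_t\chi_t+e_t\mathbf 1\{\pi^*\text{ is heavy at }t\}\big].$$

Here $\mathbb E\sum_te_t\chi_t\le\min\{M,\sqrt{\mathcal EM}\}=\psi(M)$. This leaves a charge of $e_t$ for each round in which $\pi^*$ is heavy.

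The third comparison pays these charges. The difference $\langle\kappa_t^*,\ell_t\rangle-\ell_{t,\pi^*(x_t)}$ is zero in light rounds and at most $e_t-g_{t,\pi^*(x_t)}/2$ in heavy rounds. The heavy rounds are partitioned by sets $H=H(\pi^*,I,\Delta)$ with $|H|>16\mathcal E/\Delta^2$. On each such set, the differences and charges together are at most

$$2\sqrt{\mathcal E|H|}-|H|\Delta/2\le0.\qquad\square$$

### 4.2 Counting surprises

**Lemma 10.** *Under the hypothesis of Proposition 7, $M=O(nK\Lambda^3)$.*

*Proof.* Suppose first that $R>0$. The quantity $M$ is the expected sum of $\sigma_t(\pi)$ over pairs $(t,\pi)$ with $\pi$ light at $t$. Writing $a=\pi(x_t)$, we discard three groups of pairs.

- Pairs with $P_t(a)\le1/(KT)$ contribute at most $1$, by (4).
- Pairs with $a\in F_t$ contribute at most $8Kn\ln N$, by (5).
- Pairs with $a\notin F_t$ and $g_{t,a}\le128\mathcal E/(kR)$ contribute at most $128K\mathcal ET/(kR^2)=128Kn$, because $J_t(a)<g_{t,a}/R$.

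Give each remaining pair the *type* $(\lambda,\Delta)$, where $\lambda$ and $\Delta$ are the powers of two with $P_t(a)\in(\lambda,2\lambda]$ and $g_{t,a}\in(\Delta,2\Delta]$. Then

$$\lambda\ge\frac1{2KT},\qquad\Delta\ge\frac{64\mathcal E}{kR}\ge\frac1{\sqrt T}.\tag{6}$$

There are $O(\Lambda^2)$ types, so it suffices to show that each contributes $O(n\Lambda)$.

Fix a type. In each round $t$ we *mark* at most one policy, choosing $\pi$ with probability $\sigma_t(\pi)$ if $(t,\pi)$ is a remaining pair of this type. The marking uses independent auxiliary randomness and does not affect play. The contribution of the type is the expected number of marks.

Process the marks in time order. A mark $\pi$ in round $t$ is *accepted* as the step $(x_t,\pi(x_t),\pi)$ unless one of the following holds:

(i) The policy $\pi$ hits a previously accepted step.

(ii) Some policy accepted in the current window plays $\pi(x_t)$ on $x_t$ and already hits $k$ steps accepted in this window.

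The accepted steps form an eluder sequence of width at most $k$, with the windows defining its segments. Hence fewer than $n$ marks are accepted. We charge each rejection to an accepted step responsible for it. Condition on the play and the marks up to the acceptance of $\pi$ in round $t$ of window $I$.

*Rejections by (i).* Let $A=\{\pi':\pi'(x_t)=\pi(x_t)\}$, so that $Q_t(A)\in(\lambda,2\lambda]$. Only later marks in $A$ can be charged to this step. If $(u,\pi')$ has our type and $a'=\pi'(x_u)$, then $q_u(a')\ge\lambda/4$. So (4) gives

$$\sigma_u(\pi')\le\frac{16}\lambda\,q_u(a')\,d_u(a',\pi').$$

By Lemma 8, the expected number of later marks in $A$ is at most $32\ln(N/\lambda)\le64\Lambda$.

*Rejections by (ii).* Let $X$ count the later rounds $u\in I$ whose marked policy plays $\pi(x_u)$. All such rounds lie in $H(\pi,I,\Delta)$. Since $\pi$ is light at $t$, this set has at most $16\mathcal E/\Delta^2$ elements.

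In each round of this set, the conditional probability of such a mark is zero if $\pi(x_u)\in F_u$. Otherwise it is at most $J_u(\pi(x_u))\le2\Delta/R$. Therefore, by (6),

$$\mathbb E\,2^X\le\exp\Big(\frac{32\mathcal E}{\Delta R}\Big)\le e^{k/2}\le2^k.$$

The policy $\pi$ causes a rejection by (ii) only after $k-1$ of these marks have been accepted. It thus causes at most $(X-k+1)^+\le2^{X-k}$ rejections, which is at most $1$ in expectation.

Summing over accepted steps, the expected number of marks is at most $n(2+64\Lambda)$, as required.

If $R=0$, discard only the first group, define types by $\lambda$ alone, and omit rule (ii). Fewer than $n$ marks are accepted because $w(n)=\infty$, and the bound for rule (i) is unchanged. □

Lemmas 9 and 10 prove Proposition 7.

*Proof of the upper bound in Theorem 3.* Since $w(1)=1$, we have $\Phi\ge1$. Let $n$ be the least integer with $\psi(n)>\Phi$. Then $n\ge2$ and $\psi(n)\le2\psi(n-1)\le2\Phi$.

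Suppose that $n>\sqrt T$, and put $d=K\ln N$. Exp4 has regret $O(\sqrt{dT})$ [1]. For known $\mathcal E$, Theorem 4 of [16] gives regret $O(\sqrt{d\mathcal E}\,T^{1/4}+d\sqrt{\mathcal E})$ without lookahead. The better of these bounds is $O(K\Lambda)\psi(\sqrt T)\le O(K\Lambda)\Phi$.

Suppose that $n\le\sqrt T$. If $w(n)=\infty$, apply Proposition 7 with $R=0$. Otherwise, the definition of $\Phi$ forces $\sqrt{\mathcal ET/(n\,w(n))}\le\Phi<\psi(n)$, so $w(n)\ge2$ by (2). Apply Proposition 7 with $k=w(n)-1$, for which $R\le\sqrt2\,\Phi$. □

## 5 Lower Bounds

We now turn an eluder sequence into a family of hard instances. One step hides a short profitable interval, which its policy exploits. That policy may go on to play arms with unfavorable hints. Beyond the lookahead, the adversary removes this penalty by changing the hints. Within the lookahead it must change the losses instead, and the width measures the prediction error that this costs.

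**Theorem 11.** *Let $\Pi$, finite or infinite, have an eluder sequence of length $n\in[2,\sqrt T]$ and width at most $k$. Set $\rho=\min\{\psi(n),\sqrt{\mathcal ET/(nk)}\}$. Then $\mathcal R(\Pi)\ge\rho/96$.*

*The hard instances share one context sequence. It visits a subsequence of $y_1,\dots,y_n$ in order, repeating each context over an interval.*

*Proof.* Delete step $n$, and note that $\pi_n$ hits no remaining step. Keep only the $\lceil G/2\rceil$ longest segments, or all segments if there are fewer. This leaves $n'\ge(n-1)/2\ge n/4$ steps. Set

$$r=\lfloor n/2\rfloor,\quad v=\lfloor T/n^2\rfloor,\quad B=rv,\quad\theta=\frac\rho{24},\quad\Delta=\frac\theta B,\quad\delta=\frac{4\theta}r.$$

Then $r\ge n/3$ and $T/(6n)\le B\le T/(2n)$. Since $\rho\le n$, we also have $4\Delta\le\delta\le1/2$.

Give each kept step $j$, in order, a *block* of $B$ rounds with context $y_j$. Divide each block into $v$ *slots* of length $r$. Between consecutive kept segments, insert $W$ idle rounds that repeat the previous context. The blocks use at most $T/2$ rounds, and the idle rounds number at most $(G-1)W/2<T/2$. Pad with further idle rounds to reach length $T$.

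*The base instance $\mathcal I_0$.* In block $j$, arm $c_j$ has hint and loss $1/2+\Delta$. Every other hint and loss is $1/2$. The prediction error is zero, and $\pi_n$ has total loss $T/2$.

*The instance $\mathcal I_S$.* For a slot $S$ in block $j$, make three changes to $\mathcal I_0$.

1. On $S$, give arm $c_j$ loss $1/2-\delta$.
2. For each later step $i$ of the same segment that $\pi_j$ hits, give arm $c_i$ loss $1/2$ in block $i$.
3. In all later segments, set all hints and losses to $1/2$.

Only the first two changes create prediction errors. Their total is at most

$$r(\delta+\Delta)^2+kB\Delta^2\le\frac{75\theta^2}n+\frac{6nk\theta^2}T\le\frac{81}{576}\,\mathcal E,$$

so $\mathcal I_S$ is within the budget. Outside block $j$, the policy $\pi_j$ has loss $1/2$ in every round. Its total loss is thus at most $T/2+B\Delta-r\delta=T/2-3\theta$.

Fix an algorithm. For a slot $S$ in block $j$, let $\nu_S$ be the probability that, on $\mathcal I_0$, it pulls $c_j$ at least once during $S$. Because of the idle rounds, $\mathcal I_0$ and $\mathcal I_S$ show the same hints until $S$ ends. Until then, their losses differ only at arm $c_j$ on $S$. The probability of such a pull on $\mathcal I_S$ is therefore also $\nu_S$.

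*Case 1: some $\nu_S\le1/2$.* On $\mathcal I_S$, the only losses below $1/2$ are those of $c_j$ on $S$. The algorithm's expected loss is at least $T/2-\nu_S\,r\delta\ge T/2-2\theta$. Its regret is at least $\theta$.

*Case 2: every $\nu_S>1/2$.* On $\mathcal I_0$, each of the $n'v$ slots costs the algorithm at least $\Delta/2$ more than $\pi_n$ in expectation. Its regret is at least $n'v\Delta/2=n'\theta/(2r)\ge\theta/4$. □

*Proof of the lower bound in Theorem 3.* Repeat a context on which two policies differ, with all hints equal to $1/2$. Let the losses be independent fair bits in the first $\lfloor\mathcal E\rfloor$ rounds, and $1/2$ afterwards. Every algorithm has expected loss $T/2$, while the better of the two policies has expected loss $T/2-\Omega(\sqrt{\mathcal E})$.

Thus $\mathcal R(\Pi)=\Omega(\sqrt{\mathcal E})$. This also covers the term $n=1$ of $\Phi$, and Theorem 11 covers the other terms. □

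*Proof of the lower bounds in Theorem 1.* We allow any $\mathcal E\in[1,T]$. Use contexts $y_j=j$ and arms $c_j=2$. The policies below play arm $1$ wherever they do not play arm $2$. Whenever our choice of $n$ equals $1$, the preceding $\Omega(\sqrt{\mathcal E})$ bound for two fixed arms suffices.

For $L\ge2$, let $\pi_j$ play arm $2$ only on context $j$. This sequence has width $1$, and each policy switches at most twice on the instances of Theorem 11. Taking $n=\lfloor\sqrt T\rfloor$ and using (2) gives

$$\mathcal R_L=\Omega\big(\psi(\sqrt T)\big)=\Omega\big(\min\{\sqrt T,\sqrt{\mathcal E}\,T^{1/4}\}\big).\tag{7}$$

For $L=1$, let $\pi_j$ play arm $2$ on all contexts $y\ge j$. Each policy now switches at most once. Cutting the sequence evenly gives width at most $k=\lceil n/G\rceil\le\max\{1,2nW/T\}$.

Let $n_0\ge1$ be the real solution of $n_0\psi(n_0)=T\sqrt{\mathcal E/W}$. Then

$$\psi(n_0)=\min\big\{\sqrt{\mathcal E}\,(T^2/W)^{1/6},\ (\mathcal ET^2/W)^{1/4}\big\}.\tag{8}$$

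Take $n=\lfloor\min\{n_0,\sqrt T\}\rfloor$. By (2) and $n\le n_0$, we have $\sqrt{\mathcal ET/(nk)}\ge\psi(n)/\sqrt2$. Theorem 11 yields

$$\mathcal R_1=\Omega\big(\min\{\psi(n_0),\psi(\sqrt T)\}\big).\tag{9}$$

For $\mathcal E\le T^{1/3}$, the minima in (7) and (8) are attained by the terms proportional to $\sqrt{\mathcal E}$. This completes the proof of Theorem 1. □

## 6 Conclusion

With a constant error budget, the $T^{1/10}$ lower bound of [2] can be raised to exactly $T^{1/4}$. Revealing the hints in advance lowers this to $T^{1/6}$ against one switch and does not change the rate against two. For general policy classes, the value of lookahead is measured by the width of eluder sequences.

We have not optimized the dependence on $K$ and $L$ in Theorem 1, or the factor $K\Lambda^3$ in Theorem 3. It would also be interesting to find an efficient algorithm for Theorem 3, and to determine the value of lookahead when $\mathcal E$ is unknown.

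## A Missing Proofs from Section 4

*Proof of Corollary 4.* The lower bounds are (7) and (9). For the upper bounds, take $x_t=t$ and regard switching sequences as policies, so that $\Lambda=O(\log(2T))$. Since $\Phi\le\psi(\sqrt T)$ always holds, Theorem 3 settles $L\ge2$.

For $L=1$, consider one segment of an eluder sequence of width at most $k$. Each $\pi_j$ plays $c_j$ on all of $[1,y_j]$ or on all of $[y_j,T]$. Sort the steps into $2K$ groups according to $c_j$ and one alternative that holds. In each group, the policy of the step with the largest or smallest context, respectively, hits the entire group. So each group has at most $k$ steps, and $n\le2KkG$.

It follows that $w(n)\ge nW/(4KT)$, and hence

$$\sqrt{\frac{\mathcal ET}{n\,w(n)}}\le2\sqrt K\,\frac{n_0\psi(n_0)}n.$$

Using this for $n>n_0$, and $\psi(n)\le\psi(n_0)$ otherwise, gives $\Phi\le2\sqrt K\,\psi(n_0)$. Finally, both $\psi(n_0)$ and $\psi(\sqrt T)$ are at least $\sqrt{\mathcal E}$, so Theorem 3 gives the claim. □

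*Proof of Corollary 5.* Here $G=1$ and $\psi(n)=\sqrt n$. The learner can restrict $\Pi$ to the contexts that will occur, which creates no new eluder sequences. If one policy remains, it follows that policy. If the VC dimension is finite, Sauer's lemma gives $\Lambda=O(\log T)$ for the restricted class, and Theorem 3 applies. A finite star number implies a finite VC dimension, since a shattered set forms a star.

(1) The policies in an eluder sequence are distinct, so $\Phi\le\sqrt{|\Pi|}$.

(2) An infinite class has eluder sequences of every length (see also [7]). To construct one, choose a context on which the class disagrees. One arm is played there by infinitely many policies. Form a step from the other arm and a policy that plays it, and continue with the infinite subclass. Theorem 11 with $n=k=\lfloor T^{1/3}\rfloor$ gives $\Omega(T^{1/6})$.

For the upper bound, let the star number be $s$, and take a sequence of length $n$ and width at most $k$. Repeatedly keep the first remaining step and delete the other steps that its policy hits. At least $n/k$ steps are kept, and among them each policy hits only its own. Using the last kept policy as $\pi_0$, the other kept steps form a star. Thus $w(n)\ge n/(s+1)$, and

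$$\Phi\le\max_n\min\big\{\sqrt n,\ \sqrt{(s+1)T}/n\big\}\le((s+1)T)^{1/6}.$$

(3) Stars give $w(n)=1$ for every $n$. Theorem 11 gives the lower bound, and $\Phi\le T^{1/4}$ gives the upper bound.

(4) Present $T$ shattered contexts with all hints $1/2$. In each round, independently choose a uniformly random arm to have loss $1/2-1/(2\sqrt T)$, and give the other arm loss $1/2+1/(2\sqrt T)$. The expected regret is $\sqrt T/2$. Conversely, always pulling $b_t$ has regret at most $2\sqrt T$, by (1). □

*Proof of Corollary 6.* Let $s=\lceil T^{1/3}\rceil\ge2$. Partition $sT$ contexts into $s$ nonempty ordered chains. A policy plays arm $2$ on a possibly empty suffix of one chain, and arm $1$ elsewhere. There are $sT+1$ policies.

List the contexts chain by chain in increasing order. Pair each with arm $2$ and the policy whose suffix starts there, and finish with a step for the constant policy. This eluder sequence uses every policy, so the eluder dimension is $sT+1$.

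The star number is $s$. One context from each chain forms a star around the constant policy. Conversely, a star cannot contain two contexts of one chain on which $\pi_0$ plays the same arm. If $\pi_0$ plays arm $1$ throughout the star, this bounds its size by $s$. If $\pi_0$ plays arm $2$ somewhere in the star, the whole star lies in that chain and has size at most $2$.

For the first class, give every chain length $T$. Let $n=\lfloor T^{4/9}\rfloor$. Taking at most $\lceil n/s\rceil$ contexts from each chain in the sequence above shows that $w(n)=O(T^{1/9})$. Hence $\Phi=\Omega(T^{2/9})$.

For the second class, let all chains but one have length $1$. The context–arm pairs of an eluder sequence are distinct, so at most $2s$ steps use the short chains. If the width is at most $k$, at most $2k$ steps use the long chain, by the grouping argument in the proof of Corollary 4. Thus $w(n)\ge n/4$ for $n>4s$, and

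$$\Phi\le\max\big\{2\sqrt s,\ \sqrt T/(2s)\big\}=O(T^{1/6}).$$

Theorem 3 now gives both claims. □
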